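\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Sharp Worst-Case Rate of EM for Mixed-Noise Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best local rate that can be guaranteed for the population EM algorithm when it learns an additive noise level $a$ and a multiplicative noise level $b$ in a Bayesian inverse problem. Write the contraction factor as $1-1/T$. For signals in $[-1,1]^n$ with a known, non-degenerate prior, we find the largest possible $T$ for every $b>0$, up to constants independent of $n$ and $a$. Apart from two values of $b$, where we identify the exact logarithmic corrections, it is of order
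\[
n\,a^{-\max\{3-\nu(b),\,0\}}+\sqrt n\,a^{-3/2}.
\]
Here $\nu(b)$ is the first Dirichlet eigenvalue of the Ornstein--Uhlenbeck operator on $(-1/b,1/b)$. The slowest priors are built from bounded signals that mixed noise turns into exact Gaussians. They also show that no constant step size gives gradient EM a dimension-free rate, and that a single image need not determine $a$, however many pixels it has.
\end{abstract}

\section{Introduction}

Let $X\in\R^d$ have a known prior, let $F=(f_1,\dots,f_n)^\tT$ be a known forward operator, and call $Z=F(X)$ the signal. In the mixed noise model one observes
\begin{equation}\label{eq:model}
Y_i=Z_i+\sqrt{a^2+b^2Z_i^2}\;\xi_i,\qquad i=1,\dots,n,
\end{equation}
where the $\xi_i$ are standard Gaussians, independent of each other and of $X$. The levels $a,b>0$ are unknown.

An Expectation-Maximization (EM) algorithm that learns them together with a posterior sampler was proposed in \cite{deepgem}. Hagemann, Gruhlke, Stankewitz, Schillings and Steidl \cite{source} scaled it to images by flow matching and studied its population version in the framework of \cite{bwy}. They give sufficient conditions for local linear convergence. For the model \eqref{eq:model} they verify only a weaker, probabilistic condition, which yields no rate. This leaves open what rate is attainable under their assumptions, in particular for many pixels or a low noise floor.

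It is classical that the local rate of EM equals the largest fraction of missing information \cite{dlr}. Slow convergence is known for linear models with little additive noise \cite{petersen} and for over-specified mixtures \cite{dwivedi}. For purely additive noise and a known prior, Shen \cite{shen} found minimax rates for estimating the noise level. His lower bound hides that level behind a random signal variance, an idea that we reuse. We are not aware of earlier upper or lower bounds, in terms of $n$ and $a$, on the worst-case rate of EM for \eqref{eq:model}.

In this work, we
\begin{itemize}
\item prove an \emph{upper bound} on the convergence time that holds for every bounded forward operator and every prior satisfying a quantitative non-degeneracy condition;
\item construct models satisfying the assumptions of \cite[Section 4]{source} that give a \emph{matching lower bound} for all $n\ge1$, $0<a\le1$ and $b>0$;
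\item deduce that the sufficient conditions of \cite{bwy,source} \emph{fail} for some of these models, and that neither a tuned step size nor a higher resolution removes the difficulty.
\end{itemize}
For example, at the level $b=0.3$ of the MNIST experiment in \cite{source}, the worst case needs order $n\,a^{-2.99\ldots}$ iterations per digit of accuracy.

Two further ingredients come from earlier work. Nguyen and Nguyen \cite[Lemma 4.1 and Corollary 5.6]{nguyen} represent a Gaussian as a location--scale mixture along a parabola by stopping a Brownian motion. The use of confluent hypergeometric functions for exit times from square-root boundaries goes back to \cite{breiman,shepp}. We show that the priors obtained in this way, after a sparse perturbation, are extremal for EM. The reason is that the solution of the heat equation which governs the exit time also supplies the test statistics for the upper bound.

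\subsection*{Notation}
The parameter is $\theta=(s,t)$, with noise variance $s+tz^2$ at signal value $z$. Its true value $\theta^*=(a^2,b^2)$ lies in the interior of a compact rectangle $\Theta\subset(0,\infty)^2$. We write $p_\theta(y)$ for the density of $Y$ and $p_\theta(y\mid z)$ for its density given $Z=z$. Expectations without a subscript are taken under $\theta^*$. Throughout, $0<a\le1$ and
\[
\sigma(z)=a^2+b^2z^2,\qquad \br z=\max\{|z|,a\},\qquad L=\log(e/a).
\]
Let $\iota$ be an independent uniform index in $\{1,\dots,n\}$, and let $\zeta=Z_\iota$ be the value of a random pixel. The density of $\mathcal N(0,u)$ is $\varphi_u$, and $\dot\varphi_u=\partial_u\varphi_u$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $b$ and on the number $\kappa$ in (M3) below. In particular, $\sigma(z)\asymp\br z^2$.

\subsection*{Outline}
Section~\ref{sec:background} recalls the linearization of EM and introduces $\nu(b)$. Section~\ref{sec:analysis} states the main theorem and proves the upper bound. Section~\ref{sec:construction} constructs the extremal models, and Section~\ref{sec:consequences} draws consequences from them.

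\section{Background}\label{sec:background}

\subsection{EM Algorithm}
Omitting the prior term, which does not depend on $\theta$, the population $Q$-function is
\[
\Q(\theta,\hat\theta)=\int\E_{\hat\theta}\big[\log p_\theta(y\mid Z)\,\big|\,Y=y\big]\,p_{\theta^*}(y)\dd y .
\]
The EM operator and its gradient variant with step size $\tau>0$ are
\[
M(\hat\theta)=\operatorname*{arg\,max}_{\theta\in\Theta}\Q(\theta,\hat\theta),
\qquad
M_\tau(\hat\theta)=\hat\theta+\tau\nabla_1\Q(\hat\theta,\hat\theta).
\]
The Fisher information matrices at $\theta^*$ of $(Z,Y)$ and of $Y$ alone are
\begin{equation}\label{eq:fisher}
\I=\frac n2\,\E\left[\frac1{\sigma(\zeta)^2}\begin{pmatrix}1&\zeta^2\\ \zeta^2&\zeta^4\end{pmatrix}\right],
\qquad
\J=\E\big[\nabla_\theta\log p_{\theta^*}(Y)\,\nabla_\theta\log p_{\theta^*}(Y)^\tT\big].
\end{equation}
We define the \emph{convergence time} of the model as
\[
T=\sup_{h\ne0}\frac{h^\tT\I h}{h^\tT\J h}.
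\]
The name is justified by the following instance of the rate formula of \cite{dlr}.

\begin{proposition}[Local Rate]\label{prop:rate}
Let $Z\in[-1,1]^n$ and $\Var(\zeta^2)>0$. Then $M$ and $M_\tau$ are well defined and smooth near $\theta^*$, both fix $\theta^*$, and
\[
DM(\theta^*)=I_2-\I^{-1}\J,\qquad DM_\tau(\theta^*)=I_2-\tau\J .
\]
For $\rho\in(0,1)$, an estimate $\|M^k(\theta)-\theta^*\|\le C\rho^k\|\theta-\theta^*\|$ for all $k$ and all $\theta$ near $\theta^*$ holds with some $C$ if $\rho>1-1/T$. It fails for every $C$ if $\rho<1-1/T$.
\end{proposition}

\begin{proof}
The function $\log p_\theta(y\mid z)$ and each of its $\theta$-derivatives are $O(1+\|y\|^2)$, uniformly in $z$ and $\theta$. Differentiating a posterior expectation in $\hat\theta$ gives a posterior covariance with the score $\nabla_\theta\log p_{\hat\theta}(y\mid Z)$. Since $p_{\theta^*}$ has Gaussian tails, $\Q$ is smooth. At $(\theta^*,\theta^*)$ we have
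\[
\nabla_1^2\Q=-\I,\qquad
\nabla_2\nabla_1\Q=\E\big[\operatorname{Cov}\big(\nabla_\theta\log p_{\theta^*}(Y\mid Z)\,\big|\,Y\big)\big]=\I-\J\succeq0 .
\]
As $\zeta^2$ is not constant, $\I$ is positive definite. Moreover, $\Q(\theta^*,\theta^*)-\Q(\theta,\theta^*)$ is an averaged Kullback--Leibler divergence, which vanishes only if $s+t\zeta^2=\sigma(\zeta)$ almost surely, that is, only at $\theta^*$. By compactness, all maximizers of $\Q(\cdot,\hat\theta)$ tend to $\theta^*$ as $\hat\theta\to\theta^*$. The implicit function theorem now gives the assertions on $M$ and $DM$, and the chain rule gives $DM_\tau$.

The matrix $DM(\theta^*)$ is self-adjoint for the inner product defined by $\I$. Its eigenvalues are nonnegative, and the largest is $1-1/T$. For $\rho>1-1/T$, the map $M$ is therefore a local $\rho$-contraction in the associated norm. Conversely, the estimate implies $\|DM(\theta^*)^k\|\le C\rho^k$ for all $k$, and hence $\rho\ge1-1/T$.
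\end{proof}

\subsection{Self-Similar Solutions of the Heat Equation}
Let $\nu=\nu(b)>0$ be the smallest eigenvalue of the Sturm--Liouville problem
\begin{equation}\label{eq:ou}
-g''(x)+xg'(x)=\nu g(x)\quad\text{on }(-1/b,1/b),\qquad g(\pm1/b)=0 .
\end{equation}
Its eigenfunction is even and positive inside the interval, and $\nu$ is strictly increasing in $b$ by domain monotonicity. The choice $g(x)=1-x^2$ shows that $\nu(1)=2$.

For $p>0$ and $u>0$ put
\[
\Psi_p(z,u)=c_p\int_0^\infty\omega^p\cos(\omega z)\,e^{-u\omega^2/2}\dd\omega=u^{-(p+1)/2}\,\psi_p(z/\sqrt u),
\]
where $c_p>0$ is chosen so that $\psi_p(0)=1$.

\begin{lemma}\label{lem:heat}
For a standard Gaussian $\xi$ and $u'\ge0$ we have $\E\Psi_p(z+\sqrt{u'}\xi,u)=\Psi_p(z,u+u')$. Furthermore, $|\psi_p|\le1$ and
\begin{equation}\label{eq:decay}
|\Psi_p(z,u)|\le C_p\,(z^2+u)^{-(p+1)/2}.
\end{equation}
If $p<\nu$, then $\psi_p>0$ on $[-1/b,1/b]$. The function $\psi_\nu$ is positive on $(-1/b,1/b)$ and vanishes at $\pm1/b$.
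\end{lemma}

\begin{proof}
The first two claims follow from the integral. Expanding the cosine gives
\[
\psi_p(x)={}_1F_1\big(\tfrac{p+1}2;\tfrac12;-\tfrac{x^2}2\big).
\]
This function is $O(|x|^{-p-1})$ as $|x|\to\infty$ by \cite[13.1.5]{as}; for even integers $p$ it is a polynomial times $e^{-x^2/2}$. This proves \eqref{eq:decay}.

The heat equation for $\Psi_p$ reads $\psi_p''+x\psi_p'+(p+1)\psi_p=0$. Thus $g_p=e^{x^2/2}\psi_p$ is the even solution of $-g''+xg'=pg$ with $g(0)=1$. In particular, $g_\nu$ is the first eigenfunction of \eqref{eq:ou}. If $g_p(x_0)=0$ for some $0<x_0\le1/b$, then $p$ is a Dirichlet eigenvalue on $(-x_0,x_0)$, so $p\ge\nu$.
\end{proof}

The power series gives $\nu(0.3)\approx0.009$. It also gives $\nu=3/2$ at $b\approx0.891$ and $\nu=3$ at $b\approx1.187$. These numerical values are not used in the proofs.

\section{Worst-Case Analysis of the Population EM Operator}\label{sec:analysis}

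\subsection{Assumptions and Main Result}
We call a model \emph{$\kappa$-admissible} if it satisfies the following conditions, with arbitrary $d$.
\begin{itemize}
\item[\textbf{(M1)}] (\emph{Forward operator}) Each $f_i$ is continuously differentiable with bounded gradient, and $|f_i|\le1$.
\item[\textbf{(M2)}] (\emph{Prior}) The logarithm of the prior density is Lipschitz, and $\E\|X\|^4<\infty$.
\item[\textbf{(M3)}] (\emph{Contrast}) $\Var(\zeta^2)\ge\kappa$.
\end{itemize}
Conditions (M1) and (M2) are those of \cite[Section 4]{source}. The bound $1$ is a normalization, since dividing $F$ and $a$ by the same number changes neither $b$ nor $T$. So $1/a$ is the dynamic range of the measurement. Condition (M3) quantifies the requirement in \cite{source} that some $f_i$ be non-constant, which under (M1) and (M2) implies (M3) for some $\kappa>0$.

Define
\[
\mathcal R_b(n,a)=
\begin{cases}
n\,a^{\nu-3}, & \nu<3/2,\\[2pt]
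\big(n+\sqrt{nL}\big)\,a^{-3/2}, & \nu=3/2,\\[2pt]
n\,a^{\nu-3}+\sqrt n\,a^{-3/2}, & 3/2<\nu<3,\\[2pt]
nL+\sqrt n\,a^{-3/2}, & \nu=3,\\[2pt]
n+\sqrt n\,a^{-3/2}, & \nu>3.
\end{cases}
\]

\begin{theorem}[Sharp Convergence Time]\label{thm:main}
Let $b>0$ and $\kappa>0$. For all $n\ge1$ and $0<a\le1$ the following holds.
\begin{itemize}
\item[(i)] Every signal $Z\in[-1,1]^n$ satisfying \textup{(M3)} has $T\lesssim\mathcal R_b(n,a)$.
\item[(ii)] If $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $b$, then there is a $\kappa$-admissible model with
\[
\J_{11}\lesssim1,\qquad\I_{11}\gtrsim\mathcal R_b(n,a),\qquad\text{and hence}\qquad T\gtrsim\mathcal R_b(n,a).
\]
\end{itemize}
\end{theorem}

\begin{remark}
No uniform bound holds without a condition such as \textup{(M3)}. Let $n=1$, and let $Z=0$ with probability $\epsilon$ and $Z=1$ otherwise. For $h=(1,-1)^\tT$ we have $h^\tT\I h=\epsilon/(2a^4)$, while $h^\tT\J h=\epsilon^2\int\dot\varphi_{a^2}^2/p_{\theta^*}=O(\epsilon^2)$. Thus $T\to\infty$ as $\epsilon\to0$.
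\end{remark}

The rest of this section proves (i).

\subsection{Information Inequalities}
Fix $h=(\alpha,\beta)^\tT$. We use the Cram\'er--Rao inequality
\begin{equation}\label{eq:cr}
\big(\partial_h\E_\theta G(Y)\big|_{\theta=\theta^*}\big)^2\le h^\tT\J h\,\Var G(Y).
\end{equation}
For $G$ of polynomial growth it follows by differentiating under the integral and applying Cauchy--Schwarz.

Take $G=\frac1n\sum_i\phi(Y_i)$ and put $\Phi(z,u)=\E\phi(z+\sqrt u\,\xi)$. The $Y_i$ are independent given $Z$, so the law of total variance turns \eqref{eq:cr} into
\begin{equation}\label{eq:linear}
\Big(\E\big[(\alpha+\beta\zeta^2)\,\partial_u\Phi(\zeta,\sigma(\zeta))\big]\Big)^2
\le h^\tT\J h\left(\E\Big[\Big(\frac1n\sum_i\Phi(Z_i,\sigma(Z_i))\Big)^2\Big]+\frac{\E[\phi(Y_\iota)^2]}n\right).
\end{equation}

\begin{lemma}\label{lem:moments}
We have $\alpha^2+\beta^2\lesssim h^\tT\J h$.
\end{lemma}

\begin{proof}
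Put $\ell=\alpha+\beta\zeta^2$. For $\phi(y)=y^2$ we have $\partial_u\Phi=1$, and for $\phi(y)=y^4$ we have $\partial_u\Phi(\zeta,\sigma(\zeta))=6a^2+6(1+b^2)\zeta^2$. In both cases the last factor in \eqref{eq:linear} is $\lesssim1$. Hence
\[
|\E\ell|+|\E[\ell\zeta^2]|\lesssim(h^\tT\J h)^{1/2}.
\]
The claim follows from (M3) and the identities $\beta\Var(\zeta^2)=\E[\ell\zeta^2]-\E\ell\,\E\zeta^2$ and $\alpha=\E\ell-\beta\E\zeta^2$.
\end{proof}

From now on we normalize $h^\tT\J h=1$, so that $|\alpha|,|\beta|\lesssim1$. For $k>0$ let
\[
S_k=\frac1n\sum_{i=1}^n\br{Z_i}^{-k}\in[1,a^{-k}],\qquad m_k=\E S_k=\E\br\zeta^{-k}.
\]
Note that $S_k^2\le S_{2k}$. By \eqref{eq:fisher},
\begin{equation}\label{eq:reduction}
h^\tT\I h\le n\big(\alpha^2\,\E\sigma(\zeta)^{-2}+\beta^2b^{-4}\big)\lesssim n\,(1+\alpha^2m_4).
\end{equation}
It remains to bound $\alpha^2m_4$, which means bounding the probability that a pixel is dark. Put
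\[
A_p=\sup_{a\le r\le1}r^{-p-1}\,\P(|\zeta|\le r)\in[1,\infty).
\]
The layer cake formula gives
\begin{equation}\label{eq:cake}
m_k=1+k\int_a^1r^{-k-1}\,\P(|\zeta|\le r)\dd r\le A_p\Big(1+k\int_a^1r^{p-k}\dd r\Big).
\end{equation}

\begin{lemma}[Dark Pixels]\label{lem:dark}
Let $p=\min\{\nu,1\}$ or $p=\min\{\nu,3\}$. Put $q=\max\{p-1,\frac14\}$ and $D_p(r)=\int_0^1(y+r)^{-2q}\dd y$. Then, for $a\le r\le1$,
\[
\frac{\alpha^2\,\P(|\zeta|\le r)}{r^{p+1}}
\lesssim\alpha^2\,\E\Psi_p(\zeta,\sigma(\zeta)+r^2)
\lesssim\sqrt{\alpha^2\,\E S_q^2}+\sqrt{\frac{\alpha^2m_1D_p(r)}n}.
\]
\end{lemma}

\begin{proof}
Since $|\zeta|/\sqrt{\sigma(\zeta)+r^2}<1/b$ and $p\le\nu$, Lemma~\ref{lem:heat} shows that $\Psi_p(\zeta,\sigma(\zeta)+r^2)>0$. If $|\zeta|\le r$, the same ratio is at most $(1+b^2)^{-1/2}<1/b$, and $\sigma(\zeta)+r^2\le(2+b^2)r^2$. On this event $\Psi_p(\zeta,\sigma(\zeta)+r^2)\gtrsim r^{-p-1}$, which proves the first inequality.

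For the second, apply \eqref{eq:linear} to $\phi(y)=\int_{r^2}^1\Psi_p(y,u')\dd u'$. By Lemma~\ref{lem:heat},
\[
\Phi(z,u)=\int_{r^2}^1\Psi_p(z,u+u')\dd u',\qquad
\partial_u\Phi(z,u)=\Psi_p(z,u+1)-\Psi_p(z,u+r^2).
\]
We claim that
\begin{equation}\label{eq:Phi}
|\Phi(z,u)|\lesssim(|z|+r)^{-q}\qquad\text{for all }z\in\R,\ u\ge0 .
\end{equation}
For $|z|\le1$, the bound \eqref{eq:decay} and $p+1\le q+2$ show that the integrand is $\lesssim(z^2+u')^{-q/2-1}$ in absolute value, and integration gives the claim. For $|z|>1$, the integral is $\lesssim|z|^{-p-1}\le|z|^{-q}$.

By \eqref{eq:Phi}, the first expectation on the right of \eqref{eq:linear} is $\lesssim\E S_q^2$. For the second, note that the density of $Y_\iota$ given $\zeta$ is $\lesssim\br\zeta^{-1}$ and that $|\phi|\lesssim1$ outside $[-1,1]$. Using \eqref{eq:Phi} with $u=0$, and $m_1D_p(r)\gtrsim1$, we get
\[
\E[\phi(Y_\iota)^2]\lesssim1+m_1D_p(r)\lesssim m_1D_p(r).
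\]
Finally, $|\Psi_p(\zeta,\sigma(\zeta)+1)|\le1$ and $\zeta^2\Psi_p(\zeta,\sigma(\zeta)+r^2)\lesssim\br\zeta^{1-p}\le\br\zeta^{-q}$. As $|\alpha|,|\beta|\lesssim1$, the expectation on the left of \eqref{eq:linear} differs from $-\alpha\,\E\Psi_p(\zeta,\sigma(\zeta)+r^2)$ by at most a constant times $m_q\le(\E S_q^2)^{1/2}$. Take square roots in \eqref{eq:linear} and multiply by $|\alpha|$.
\end{proof}

We will use
\begin{equation}\label{eq:D}
D_p(r)\lesssim
\begin{cases}
1,&p<3/2,\\
\log(e/r),&p=3/2,\\
r^{3-2p},&p>3/2,
\end{cases}
\end{equation}
and the fact that $x\lesssim B\sqrt x+B'$ implies $x\lesssim B^2+B'$ for nonnegative reals.

First take $p=\min\{\nu,1\}$, so that $q=1/4$ and $\E S_q^2\le m_1$. By \eqref{eq:cake} and Lemma~\ref{lem:dark}, we have $\alpha^2m_1\lesssim\alpha^2A_p\lesssim(\alpha^2m_1)^{1/2}$. Thus $\alpha^2m_1\lesssim1$. For $p=\min\{\nu,3\}$ and $a\le r\le1$, the lemma now simplifies to
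\begin{equation}\label{eq:key}
\frac{\alpha^2\,\P(|\zeta|\le r)}{r^{p+1}}
\lesssim\alpha^2\,\E\Psi_p(\zeta,\sigma(\zeta)+r^2)
\lesssim\sqrt{\alpha^2\,\E S_q^2}+\sqrt{D_p(r)/n}.
\end{equation}

\subsection{Proof of the Upper Bound}
By \eqref{eq:reduction}, it suffices to show that $\alpha^2m_4\lesssim\mathcal R_b(n,a)/n$.

\paragraph{The case $\nu<3$.}
Here $p=\nu$ and $2q<\nu+1$, so \eqref{eq:cake} gives $\E S_q^2\le m_{2q}\lesssim A_\nu$. Taking the supremum over $r$ in \eqref{eq:key}, we obtain
\[
\alpha^2A_\nu\lesssim\sqrt{\alpha^2A_\nu}+\sqrt{D_\nu(a)/n}.
\]
Hence $\alpha^2A_\nu\lesssim1+\sqrt{D_\nu(a)/n}$. A second use of \eqref{eq:cake} yields
\[
\alpha^2m_4\lesssim a^{\nu-3}\Big(1+\sqrt{D_\nu(a)/n}\Big).
\]
With \eqref{eq:D}, this gives the first three lines of $\mathcal R_b$.

\paragraph{The case $\nu>3$.}
Here $p=3$ and $q=2$. The function $\psi_3$ has a positive minimum on $[-1/b,1/b]$, so $\Psi_3(\zeta,\sigma(\zeta)+a^2)\gtrsim\br\zeta^{-4}$. The second inequality in \eqref{eq:key}, with $r=a$, gives
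\[
\alpha^2m_4\lesssim\sqrt{\alpha^2m_4}+n^{-1/2}a^{-3/2}.
\]
Hence $\alpha^2m_4\lesssim1+n^{-1/2}a^{-3/2}$.

\paragraph{The case $\nu=3$.}
Put $x=\alpha^2m_4$. Inserting \eqref{eq:key} into the identity in \eqref{eq:cake}, we get
\begin{equation}\label{eq:critical}
x\lesssim1+L\sqrt{\alpha^2\,\E S_2^2}+n^{-1/2}a^{-3/2}.
\end{equation}
Since $S_2^2\le S_4$, this gives $x\lesssim L^2+n^{-1/2}a^{-3/2}$. If $na\le1$, then $L^2\lesssim a^{-1}\le n^{-1/2}a^{-3/2}$ and we are done.

Let $na>1$. To remove one logarithm, we apply \eqref{eq:cr} to the quadratic statistic
\[
G=\frac1{n^2}\sum_{i\ne j}\varphi_{a^2}(Y_i)\,\varphi_{a^2}(Y_j).
\]
Put $u_i=\sigma(Z_i)+a^2$. As $\nu(b)>\nu(1)$, we have $b>1$, and so $Z_i^2/u_i\le b^{-2}<1$. It follows that
\[
w_i:=\varphi_{u_i}(Z_i)\asymp\br{Z_i}^{-1},\qquad
d_i:=-\dot\varphi_{u_i}(Z_i)=\frac{1-Z_i^2/u_i}{2u_i}\,w_i\asymp\br{Z_i}^{-3}.
\]
Since $w_i=\E[\varphi_{a^2}(Y_i)\mid Z]$, conditional independence gives
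\[
\partial_h\E_\theta G\big|_{\theta=\theta^*}=-\frac2{n^2}\,\E\sum_{i\ne j}(\alpha+\beta Z_i^2)\,d_iw_j .
\]
The part containing $\alpha$ has absolute value $\asymp|\alpha|\,(\E[S_1S_3]-m_4/n)$. The part containing $\beta$ has absolute value $\lesssim\E S_1^2\le(\E S_1^4)^{1/2}$.

To bound the variance, use $G^2\le(\frac1n\sum_i\varphi_{a^2}(Y_i))^4$ and group the terms of the fourth power by their number $k$ of distinct indices. Since $0\le\varphi_{a^2}\le1/a$, $na>1$ and $S_1\ge1$,
\[
\E[G^2\mid Z]\lesssim\sum_{k=1}^4(na)^{k-4}S_1^k\lesssim S_1^4 .
\]
By Cauchy--Schwarz, $S_1^4\le S_2^2\le S_1S_3$. Thus \eqref{eq:cr} shows that $y=\alpha^2\,\E[S_1S_3]$ satisfies $y-x/n\lesssim\sqrt y$. Consequently,
\[
\alpha^2\,\E S_2^2\le y\lesssim1+x/n .
\]
Now \eqref{eq:critical} gives $x\lesssim L+L^2/n+n^{-1/2}a^{-3/2}$, and $L^2/n\le aL^2\lesssim1$. This completes the proof of Theorem~\ref{thm:main}(i). \qed

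\section{Construction of Extremal Mixed Noise Models}\label{sec:construction}

We need a signal with many dark pixels, so that $\I_{11}$ is large, whose observation reveals little about $a$.

\subsection{A Bounded Signal with Gaussian Observations}
Part (i) of the next lemma is an instance of the stopping construction of \cite{nguyen}. Part (ii) uses the martingale method for square-root boundaries, compare \cite{breiman,shepp}.

\begin{lemma}\label{lem:U}
For every $b>0$ there is a random variable $U\in[-1,1]$ with the following properties.
\begin{itemize}
\item[(i)] For all $r,s\ge0$ and an independent standard Gaussian $\xi$,
\[
rU+\sqrt{s+b^2r^2U^2}\;\xi\sim\mathcal N(0,s+b^2r^2).
\]
\item[(ii)] $\P(|U|\le r)\ge r^{\nu+1}$ for $0<r\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
For a standard Brownian motion $W$, let
\[
\Gamma=\inf\{u\ge0:\ b^2-u=b^2W_u^2\},\qquad U=W_\Gamma .
\]
By continuity, $\Gamma\le b^2$ and $b^2-\Gamma=b^2U^2$. Hence $|U|\le1$. By the strong Markov property, $W_{b^2}$ has law $\mathcal N(U,b^2U^2)$ given $U$. Its unconditional law is $\mathcal N(0,b^2)$. Multiplying by $r$ and adding independent $\mathcal N(0,s)$ noise proves (i).

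For (ii), let $u_r=b^2(1-r^2)$. By Lemma~\ref{lem:heat}, the process $\Psi_\nu(W_u,b^2-u)$ is a bounded continuous martingale on $[0,u_r]$. If $\Gamma\le u_r$, it vanishes at time $\Gamma$, because $\psi_\nu(\pm1/b)=0$. Optional stopping and $|\psi_\nu|\le1$ give
\[
b^{-\nu-1}\le(br)^{-\nu-1}\,\P(\Gamma>u_r)=(br)^{-\nu-1}\,\P(|U|<r).\qedhere
\]
\end{proof}

Let $U_1,\dots,U_n$ be independent copies of $U$. Independently of them, draw one variable $V$ with density
\[
\chi(v)=4\sin^2(2\pi v)\,\mathbf 1_{[1/2,1]}(v),\qquad\text{for which}\qquad\int_{1/2}^1\frac{\chi'(v)^2}{\chi(v)}\dd v=16\pi^2 .
\]
We call $Z_i=\sqrt V\,U_i$ the \emph{basic signal}. By Lemma~\ref{lem:U}(i), under the parameter $(s,b^2)$ it produces
\begin{equation}\label{eq:basic}
Y\mid V\sim\mathcal N\big(0,(s+b^2V)I_n\big).
\end{equation}
A change of $s$ therefore has the same effect as a shift of the unobserved $V$. We set $\kappa_0=\frac14\Var(VU^2)$. This number is positive, since $V$ is not constant and $U$ is not almost surely zero.

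\subsection{Verification of the Assumptions}
The next lemma lets us work with arbitrary laws of $Z$.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $Z\in[-1,1]^n$ be any random vector, and let $F(x)=(\sin x_1,\dots,\sin x_n)^\tT$. There is a sequence of priors satisfying \textup{(M2)} along which $\Var(\zeta^2)$, $\I$ and $\J$ converge to their values for $Z$, and each $p_\theta$ converges in $L^1$ to its counterpart for $Z$.
\end{lemma}

\begin{proof}
Put $X_i=\arcsin Z_i+\delta\,\Xi_i$ with independent standard Laplace variables $\Xi_i$. The density of $X$ is an average of translates of $(2\delta)^{-n}e^{-\|x\|_1/\delta}$, so its logarithm is Lipschitz. All moments are finite, and $F(X)\to Z$ almost surely as $\delta\to0$. This gives the convergence of $\Var(\zeta^2)$ and $\I$, and the pointwise convergence of $p_\theta$ and $\nabla_\theta p_\theta$. For fixed $n$ and $\theta$, and uniformly in $\delta$, we have $p_\theta(y)\le Ce^{-c\|y\|^2}$ and $\|\nabla_\theta p_\theta(y)\|^2/p_\theta(y)\le C(1+\|y\|^4)\,p_\theta(y)$. Dominated convergence gives the rest.
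\end{proof}

\subsection{Proof of the Lower Bound}
We modify the basic signal by dimming a small random set of pixels. Let $K=1$ if $\nu\ne3/2$, and let $K=1+\lfloor\log_2(1/a)\rfloor\asymp L$ if $\nu=3/2$. For $j=0,\dots,K-1$ put
\[
r_j=2^{j-1}a\le\tfrac12,\qquad\epsilon_j=\frac{r_j^{5/2}}{2\sqrt{nK}},\qquad\epsilon=\sum_j\epsilon_j\le\tfrac12 .
\]
Independently for each pixel, set $Z_i=r_jU_i$ with probability $\epsilon_j$, and $Z_i=\sqrt V\,U_i$ with probability $1-\epsilon$. By the law of total variance,
\[
\Var(\zeta^2)\ge(1-\epsilon)\Var(VU^2)\ge2\kappa_0 .
\]

\paragraph{The complete data are informative.}
Since $|Z_i|\le|U_i|$, Lemma~\ref{lem:U}(ii) and the identity in \eqref{eq:cake} give $m_4\ge1+4\int_a^1r^{\nu-4}\dd r$. The dimmed pixels give
\[
\P(|\zeta|\le a)\ge\sum_j\epsilon_j\,2^{-j(\nu+1)}\asymp\frac{a^{5/2}}{\sqrt{nK}}\sum_{j=0}^{K-1}2^{j(3/2-\nu)}=\sqrt{K/n}\;a^{5/2}.
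\]
Moreover, $m_4\ge a^{-4}\,\P(|\zeta|\le a)$. Altogether,
\[
\I_{11}\asymp n\,m_4\gtrsim n\Big(1+\int_a^1r^{\nu-4}\dd r\Big)+\sqrt{nK}\,a^{-3/2}\asymp\mathcal R_b(n,a).
\]

\paragraph{The observation is not.}
Under $(s,b^2)$ and given $V=v$, Lemma~\ref{lem:U}(i) shows that the $Y_i$ are independent with density
\[
g_{s,v}=(1-\epsilon)\,\varphi_{s+b^2v}+\sum_j\epsilon_j\,\varphi_{s+b^2r_j^2}.
\]
Put $u_j=a^2+b^2r_j^2\asymp r_j^2$ and $\eta=\sum_j\epsilon_j\dot\varphi_{u_j}$. At $s=a^2$ we have $\partial_sg_{s,v}=b^{-2}\partial_vg_{s,v}+\eta$. Differentiate
\[
p_{(s,b^2)}(y)=\int\chi(v)\prod_{i=1}^ng_{s,v}(y_i)\dd v
\]
in $s$ and integrate by parts in $v$. As $\chi$ vanishes at both endpoints, this gives
\[
\partial_s\log p_{\theta^*}(Y)=\E\Big[-\frac{\chi'(V)}{b^2\chi(V)}+\sum_{i=1}^n\frac{\eta(Y_i)}{g_{a^2,V}(Y_i)}\;\Big|\;Y\Big].
\]
Given $V$, the terms of the sum are independent, and they are centered because $\int\eta=0$. Jensen's inequality and $g_{a^2,v}\ge\frac12\varphi_{a^2+b^2v}$ yield
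\begin{equation}\label{eq:J11}
\J_{11}\le\frac{16\pi^2}{b^4}+2n\sup_{1/2\le v\le1}\int\frac{\eta^2}{\varphi_{a^2+b^2v}}\dd y .
\end{equation}
Let $w=a^2+b^2v$ and $j\le k$, so that $u_j\le u_k\le w\lesssim1$. Then
\[
\frac{\varphi_{u_k}}{\varphi_w}\le\sqrt{\frac w{u_k}},\qquad
|\dot\varphi_u(y)|\le\frac{1+y^2/u}{2u}\,\varphi_u(y).
\]
It follows that
\[
\int\frac{|\dot\varphi_{u_j}\dot\varphi_{u_k}|}{\varphi_w}\dd y
\le\frac{\sqrt w}{4u_ju_k^{3/2}}\int\Big(1+\frac{y^2}{u_j}\Big)^2\varphi_{u_j}(y)\dd y\lesssim r_j^{-2}r_k^{-3}.
\]
Therefore
\[
n\int\frac{\eta^2}{\varphi_w}\dd y\lesssim\frac1K\sum_{0\le j\le k<K}\Big(\frac{r_j}{r_k}\Big)^{1/2}\lesssim1,
\]
and \eqref{eq:J11} gives $\J_{11}\lesssim1$.

By Lemma~\ref{lem:smooth}, there is a $\kappa_0$-admissible model for which both bounds hold up to a factor of $2$. Since $T\ge\I_{11}/\J_{11}$, this proves Theorem~\ref{thm:main}(ii). \qed

\begin{remark}
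The growth in $n$ requires dependent pixels. If the $Z_i$ are independent, convexity of the Fisher information shows that $\J$ is at least $n$ times the matrix $\J$ of the one-pixel signal $\zeta$. Theorem~\ref{thm:main}\textup{(i)} then gives $T\lesssim\mathcal R_b(1,a)$. In our example, the only dependence is the common amplitude $\sqrt V$.
\end{remark}

\section{Consequences}\label{sec:consequences}

\subsection{The Sufficient Conditions for Convergence}
Suppose that $\Q(\cdot,\theta^*)$ is $\lambda$-strongly concave and $\mu$-smooth near $\theta^*$, and that
\[
\|\nabla_1\Q(\theta,\theta)-\nabla_1\Q(\theta,\theta^*)\|\le\gamma\|\theta-\theta^*\|
\]
there. The criterion for gradient EM in \cite{bwy} is $\gamma<\lambda$. The one proposed in \cite{source} is $\gamma<2\mu\lambda/(\mu+\lambda)$. Both require $\gamma<2\lambda$.

Letting $\theta\to\theta^*$ and using the derivatives from Proposition~\ref{prop:rate}, we find
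\[
\gamma\ge\I_{11}-\J_{11},\qquad\lambda\le\I_{22}\le\frac n{2b^4},\qquad\mu\ge\I_{11}.
\]
For the models of Theorem~\ref{thm:main}(ii) with $n$ fixed, it follows that $\gamma/\lambda\to\infty$ as $a\to0$. So neither criterion holds on the whole model class, however sharply $\gamma$ is estimated. For these models, every step size $\tau\le2/\mu$ also leaves $DM_\tau(\theta^*)$ with an eigenvalue of at least $1-2\J_{11}/\I_{11}$. This covers the choice $\tau=2/(\mu+\lambda)$ of \cite{bwy}, whose convergence time is thus $\gtrsim\mathcal R_b(n,a)$ as well.

\subsection{Arbitrary Step Sizes and Arbitrary Estimators}

\begin{proposition}\label{prop:other}
Let $b>0$, $0<a\le1$, $n\ge2$ and $N\ge1$. There is a $\kappa_0$-admissible model with the following properties.
\begin{itemize}
\item[(i)] For every $\tau>0$, the spectral radius of $DM_\tau(\theta^*)$ is at least $1-C/n$, where $C$ depends only on $b$.
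\item[(ii)] Let $\theta'=\big(a^2+b^2/(4\pi\sqrt N),\,b^2\big)$. For every test between $\theta^*$ and $\theta'$ based on $N$ independent observations, the two error probabilities sum to at least $1/3$.
\end{itemize}
\end{proposition}

\begin{proof}
We prove the required estimates for the basic signal. Lemma~\ref{lem:smooth} then transfers them to an admissible model.

(i) The argument for \eqref{eq:J11}, with $\eta=0$, gives $\J_{11}\le16\pi^2/b^4$. Consider
\[
G=\sum_{1\le k\le n/2}\big(Y_{2k}^4-3Y_{2k}^2Y_{2k-1}^2\big).
\]
By \eqref{eq:basic}, under $\theta^*$ and given $V$ the summands are independent and centered, with variance $\lesssim1$. Thus $\Var G\lesssim n$. Under a general $\theta=(s,t)$ we have $\E_\theta[Y_i^4\mid Z]=3(s+(1+t)Z_i^2)^2-2Z_i^4$, and so
\[
\E_\theta G=\lfloor n/2\rfloor\,\E[V^2]\,\big(3(1+t)^2\Var(U^2)-2\,\E U^4\big).
\]
Here $\Var(U^2)>0$, by Lemma~\ref{lem:U}(ii) and because $U$ is not almost surely zero. Hence \eqref{eq:cr} gives $\J_{22}\gtrsim n$. If $\tau\J_{22}\ge2$, then $I_2-\tau\J$ has an eigenvalue at most $-1$. Otherwise it has an eigenvalue at least $1-2\J_{11}/\J_{22}$.

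(ii) By \eqref{eq:basic}, under both parameters $Y$ is obtained from $V+s/b^2$ through the same Markov kernel. The two laws of this variable differ by a shift of $\delta=1/(4\pi\sqrt N)$. Their Hellinger distance is
\[
\big\|\sqrt{\chi(\cdot-\delta)}-\sqrt\chi\big\|_{L^2}\le\delta\,\big\|(\sqrt\chi)'\big\|_{L^2}=2\pi\delta .
\]
This distance bounds the total variation distance, and its square is subadditive over products. The laws of $N$ observations are therefore within total variation distance $2\pi\delta\sqrt N=1/2$. After smoothing, the distance is at most $2/3$.
\end{proof}

\begin{remark}
Part \textup{(ii)} holds for every $n$, and this is caused by the multiplicative noise. Suppose that $b=0$ is known and $Z\in[-1,1]^n$. Then $\E[\cosh(\omega Y_i)\mid Z]=e^{a^2\omega^2/2}\cosh(\omega Z_i)$. By Chebyshev's inequality, for every fixed $\omega>0$ the estimator
\[
\frac2{\omega^2}\log\Big(\frac1n\sum_i\cosh(\omega Y_i)\Big)
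\]
is within $2/\omega+o_{\P}(1)$ of $a^2$ as $n\to\infty$, uniformly in $Z$. With purely additive noise, one large image of a bounded signal thus determines $a$ even without a prior. For any $b>0$ this can fail, although both $b$ and the prior are known.
\end{remark}

\section{Conclusions}
For bounded forward operators and a fixed, sufficiently small lower bound on the contrast, the best uniform local contraction factor of population EM is $1-\Theta(1/\mathcal R_b(n,a))$. Its form changes at $b\approx0.891$ and at $b\approx1.187$. The slowdown comes from dark pixels: they would reveal $a$ if their signal values were known, but the multiplicative noise of brighter pixels conceals them. It occurs with exact posteriors, so training the flow in the E-step more accurately does not remove it.

The results concern the worst case and the local population iteration. They do not describe the size of the basin of attraction or the dependence of the constants on $b$ and $\kappa$. The extremal signals take both signs, as in the MNIST experiment of \cite{source}. For nonnegative forward operators the upper bound remains valid, but we have not shown that it is sharp.

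\end{document}
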